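\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Duality in Ergodic Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lopes and Mengue proved a Kantorovich duality theorem for plans with one prescribed marginal and one shift-invariant marginal, and showed that a Lipschitz cost admits a Lipschitz optimal dual pair. We give a short proof of both assertions which quotes no duality, minimax or separation theorem and never iterates the shift.

The optimal plan is found by minimizing a single sum of squares. The Lipschitz dual pair comes from the observation that an admissible pair $(\varphi,\psi)$ stays admissible when $\psi$ is replaced by its Lipschitz envelope. The same two steps handle the problem in which both marginals vary.
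\end{abstract}

\section{Introduction}

Let $Z$ be a nonempty compact metric space. We write $C(Z)$ for the space of real continuous functions with the uniform norm, $P(Z)$ for the space of Borel probabilities with the weak* topology, and $\pi(u)$ for $\int u\,d\pi$. A product of two metric spaces carries the sum of the metrics.

Let $\sigma$ be the shift on $\{1,\dots,d\}^{\mathbb N}$. For a symbol $a$ and a point $y=(y_0,y_1,\dots)$, put $ay=(a,y_0,y_1,\dots)$. Fix $0<\theta<1$ and let $\rho(y,z)=\theta^{n}$, where $n$ is the first index with $y_n\neq z_n$. Any other metric for the product topology would do, provided that
\begin{equation}\label{contraction}
\rho(ay,az)\leq\theta\,\rho(y,z)\qquad\text{for all } a,y,z.
\end{equation}

In Classical Transport both marginals of a plan are prescribed \cite{Vi}. In the Ergodic Transport problem of Lopes and Mengue \cite{LM} the second one is only required to be invariant. Given a compact metric space $X$, a probability $\mu\in P(X)$ and $Y=\{1,\dots,d\}^{\mathbb N}$, let $\Pi(\mu,\sigma)$ consist of those $\pi\in P(X\times Y)$ for which
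\begin{equation}\label{marginals}
\int f(x)\,d\pi=\mu(f),\qquad \int \big[g(y)-g(\sigma y)\big]\,d\pi=0
\end{equation}
whenever $f\in C(X)$ and $g\in C(Y)$. Given a cost $c$, call $(\varphi,\psi)\in C(X)\times C(Y)$ \emph{admissible}, and write $(\varphi,\psi)\in\Phi_c$, if
\[
\varphi(x)+\psi(y)-\psi(\sigma y)\leq c(x,y)\qquad\text{for all }(x,y)\in X\times Y.
\]

Section \ref{one} contains a complete proof of the main theorem of \cite{LM}:

\begin{theorem}[\textbf{Kantorovich duality}]\label{main}
Let $c:X\times Y\to\mathbb R$ be continuous.

I) We have
\begin{equation}\label{duality}
\inf_{\pi\in\Pi(\mu,\sigma)}\int c\,d\pi=\sup_{(\varphi,\psi)\in\Phi_c}\int\varphi\,d\mu,
\end{equation}
and some plan attains the infimum.

II) If $c$ is $\beta$-Lipschitz, the supremum is attained by a pair in which $\varphi$ is $\beta$-Lipschitz and $\psi$ is $K$-Lipschitz, where $K=\theta\beta/(1-\theta)$.
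\end{theorem}

When $X$ is a point, II) is the existence of Lipschitz subactions in Ergodic Optimization, known as the Ma\~n\'e--Conze--Guivarc'h lemma \cite{Bo} \cite{CLT}.

In \cite{LM}, item I) is deduced from the Fenchel--Rockafellar theorem by computing two Legendre transforms. That theorem is also the tool in the positive temperature versions \cite{LMMS} \cite{MO}. Duality under general linear constraints is treated by Zaev \cite{Za}, who combines the classical Kantorovich duality with a minimax theorem, and by Guo and McGoff \cite{GM}. One can also argue from the Hahn--Banach theorem, as Edwards \cite{Ed} does for the classical problem. For item II), the functions of a maximizing sequence are regularized in \cite{LM} by the formula
\begin{equation}\label{orbits}
\inf\Big\{\sum_{i=0}^{n-1}\big[c(x_i,\sigma^i w)-\varphi(x_i)\big]:\ n\geq0,\ \sigma^n w=y,\ x_i\in X\Big\}.
\end{equation}
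One then has to control orbits of arbitrary length, both to see that this function of $y$ is finite and to see that it is Lipschitz.

Our proof does without the abstract duality theorems and without the orbits. For I), let $S$ be the supremum in (\ref{duality}). We need a probability which solves the linear equations (\ref{marginals}) and $\pi(c)=S$. We take a least squares solution, and one differentiation shows that it is exact (Lemma \ref{squares}). For II), we replace (\ref{orbits}) by the largest $K$-Lipschitz function below $\psi$. This is finite and Lipschitz by construction, and its admissibility is checked with one inverse branch of $\sigma$ (Lemma \ref{envelope}). The only outside facts used for Theorem \ref{main} are that $C(Z)$ is separable, that $P(Z)$ is compact, and the Arzel\`a--Ascoli theorem.

Both devices have a history. The statement of Lemma \ref{squares} is known: see Theorem 1.10 of \cite{GM}, with the identity map as dynamics. Our proof of it adapts the classical nearest point argument, in the least squares form used for Farkas' lemma (see Dax \cite{Da}). The closest work in Transport Theory is that of Korman, McCann and Seis \cite{KMS}, who avoid Hahn--Banach by adding a quadratic penalty to the cost and letting its weight tend to infinity. Treating $\pi(c)=S$ as one more equation spares us the weight and the limit. The formula for the Lipschitz envelope is that of Pasch--Hausdorff and McShane \cite{Mc}. Regularizing subsolutions by inf-convolutions is familiar in weak KAM theory \cite{BZ}, and Su, Thieullen and Yu \cite{STY} obtain Lipschitz subactions by iterating a Lax--Oleinik operator which contains a distance penalty. Comparing two preimages under the same inverse branch is standard \cite{Bo} \cite{CLT}. The final passage to the limit in II), and the formula which recovers $\varphi$ from $\psi$, are kept from \cite{LM}.

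\bigskip

In the second problem of \cite{LM} neither marginal is prescribed. Let $X$ and $Y$ be any nonempty compact metric spaces, and let $T=(T_1,T_2)$ be a continuous map of $X\times Y$ into itself. Let $\Pi(T)$ consist of those $\pi\in P(X\times Y)$ which give integral zero to $f(x)-f(T_1(x,y))$ and to $g(y)-g(T_2(x,y))$ for all $f\in C(X)$ and $g\in C(Y)$. In section \ref{two} the same lemmas yield the corresponding results of \cite{LM}:

\begin{theorem}[\textbf{Kantorovich duality, variable marginals}]\label{second}
Let $c:X\times Y\to\mathbb R$ be continuous.

I) The minimum of $\pi(c)$ over $\Pi(T)$ equals the supremum of all $\alpha\in\mathbb R$ for which some $(\varphi,\psi)\in C(X)\times C(Y)$ satisfies, everywhere on $X\times Y$,
\begin{equation}\label{admissible2}
\alpha+\varphi(x)-\varphi(T_1(x,y))+\psi(y)-\psi(T_2(x,y))\leq c(x,y).
\end{equation}

II) If $X=Y=\{1,\dots,d\}^{\mathbb N}$, $T(x,y)=(\sigma x,\sigma y)$ and $c$ is $\beta$-Lipschitz, this supremum is attained with $K$-Lipschitz $\varphi$ and $\psi$, where $K=\theta\beta/(1-\theta)$.
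\end{theorem}

\section{The case of one prescribed marginal}\label{one}

The first lemma produces the plan.

\begin{lemma}[\textbf{Least squares}]\label{squares}
Let $Z$ be a compact metric space, $c\in C(Z)$, and $H$ a linear subspace of $C(Z)$. Suppose that the set $\Pi$ of probabilities vanishing on $H$ is not empty. Then
\[
\min_{\pi\in\Pi}\pi(c)=\sup_{h\in H}\,\min_Z\,(c-h).
\]
\end{lemma}

\begin{proof}
Call the right hand side $S$. For $\eta\in\Pi$ and $h\in H$ we have $\min(c-h)\leq\eta(c-h)=\eta(c)$. Hence
\begin{equation}\label{weak}
\min c\leq S\leq\eta(c)\qquad\text{for all }\eta\in\Pi,
\end{equation}
and it remains to find $\pi\in\Pi$ with $\pi(c)=S$.

We may assume that $H$ is closed, since taking the closure changes neither $\Pi$ nor $S$. Choose $h_1,h_2,\ldots\in H$ with dense linear span in $H$ and $\|h_k\|\leq2^{-k}$, and put $h_0=c-S$. What we want is exactly a zero of
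\[
Q(\pi)=\sum_{k\geq0}\pi(h_k)^2,\qquad\pi\in P(Z).
\]
The series converges uniformly, so $Q$ is continuous and has a minimizer $\pi$. Put $a_k=\pi(h_k)$ and $h=\sum_{k\geq1}a_kh_k\in H$. For each $z\in Z$ the polynomial
\[
t\mapsto Q\big((1-t)\pi+t\delta_z\big)=\sum_{k\geq0}\big(a_k+t(h_k(z)-a_k)\big)^2
\]
takes its minimum over $[0,1]$ at $0$. So its derivative $2\sum_{k\geq 0} a_k(h_k(z)-a_k)$ at $0$ is nonnegative, which says that
\begin{equation}\label{first}
a_0\,(c-S)+h\geq Q(\pi)\qquad\text{on } Z.
\end{equation}
If $a_0>0$, then (\ref{first}) and $Q(\pi)\geq a_0^2$ give $c+h/a_0\geq S+a_0$, against the definition of $S$. Thus $a_0\leq0$. Integrating (\ref{first}) with respect to any $\eta\in\Pi$ and using (\ref{weak}), we get $Q(\pi)\leq a_0\,(\eta(c)-S)\leq0$.
\end{proof}

The second lemma produces the regularity.

\begin{lemma}[\textbf{Lipschitz envelope}]\label{envelope}
Let $Y=\{1,\dots,d\}^{\mathbb N}$, $\beta\geq0$ and $K=\theta\beta/(1-\theta)$. For $\psi\in C(Y)$ the function
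\[
\widetilde\psi(y)=\min_{z\in Y}\big[\psi(z)+K\rho(y,z)\big]
\]
is $K$-Lipschitz, and for every $\beta$-Lipschitz $A:Y\to\mathbb R$,
\[
\psi-\psi\circ\sigma\leq A\quad\Longrightarrow\quad\widetilde\psi-\widetilde\psi\circ\sigma\leq A.
\]
\end{lemma}

\begin{proof}
A minimum of $K$-Lipschitz functions is $K$-Lipschitz. Given $y$, let $z$ attain the minimum which defines $\widetilde\psi(\sigma y)$, and put $w=y_0z$. Then $\sigma w=z$, and $\rho(y,w)\leq\theta\rho(\sigma y,z)$ by (\ref{contraction}). Since $(\beta+K)\theta=K$,
\begin{align*}
\widetilde\psi(y)\leq\psi(w)+K\rho(y,w)
&\leq A(w)+\psi(z)+K\rho(y,w)\\
&\leq A(y)+\psi(z)+(\beta+K)\rho(y,w)\\
&\leq A(y)+\psi(z)+K\rho(\sigma y,z)=A(y)+\widetilde\psi(\sigma y).\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
I) Apply Lemma \ref{squares} to $Z=X\times Y$ and
\[
H=\big\{f(x)+\psi(y)-\psi(\sigma y):\ f\in C(X),\ \mu(f)=0,\ \psi\in C(Y)\big\}.
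\]
Here $\Pi=\Pi(\mu,\sigma)$, which contains $\mu\times\delta_{(1,1,\dots)}$. Every $\varphi\in C(X)$ can be written as $\alpha+f$ with $\alpha=\mu(\varphi)$ and $\mu(f)=0$. The pair $(\alpha+f,\psi)$ is admissible exactly when $\alpha\leq\min(c-h)$, where $h=f+\psi-\psi\circ\sigma$. So the supremum in the lemma is the one in (\ref{duality}).

\medskip

II) Take $(\varphi_n,\psi_n)\in\Phi_c$ with $\mu(\varphi_n)$ tending to the supremum $S$. Lemma \ref{envelope}, applied for each $x$ to $A=c(x,\cdot)-\varphi_n(x)$, shows that $(\varphi_n,\widetilde\psi_n)\in\Phi_c$. Thus we may assume that $\psi_n$ is $K$-Lipschitz and, subtracting a constant, that $\min\psi_n=0$. By Arzel\`a--Ascoli we may also assume that $\psi_n$ converges uniformly to a $K$-Lipschitz function $\psi$. Put
\[
\varphi(x)=\min_{y\in Y}\big[c(x,y)-\psi(y)+\psi(\sigma y)\big].
\]
Then $\varphi$ is $\beta$-Lipschitz and $(\varphi,\psi)\in\Phi_c$. The admissibility of $(\varphi_n,\psi_n)$ gives $\varphi_n\leq\varphi+2\|\psi_n-\psi\|$. Therefore $\mu(\varphi)\geq S$, and the pair is optimal.
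\end{proof}

\begin{remark}
The regularity of $c$ in $x$ served only to make $\varphi$ Lipschitz. If $c$ is continuous and every $c(x,\cdot)$ is $\beta$-Lipschitz, the same proof gives an optimal pair with $\varphi$ continuous and $\psi$ $K$-Lipschitz. H\"older costs of exponent $0<\gamma<1$ are covered as well: raise both metrics to the power $\gamma$, which turns $\theta$ into $\theta^\gamma$.
\end{remark}

\section{The case of two variable marginals}\label{two}

\begin{proof}[\textbf{Proof of Theorem \ref{second}}]
I) Apply Lemma \ref{squares} to the space $H$ of all functions
\[
\varphi(x)-\varphi(T_1(x,y))+\psi(y)-\psi(T_2(x,y)),\qquad(\varphi,\psi)\in C(X)\times C(Y).
\]
Now $\Pi=\Pi(T)$. This set contains every $T$-invariant probability, and a continuous map of a nonempty compact metric space into itself has one, by the Krylov--Bogolyubov theorem.

\medskip

II) Take triples $(\alpha_n,\varphi_n,\psi_n)$ satisfying (\ref{admissible2}), with $\alpha_n$ tending to the supremum. For each fixed $x$, apply Lemma \ref{envelope} to
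\[
A=c(x,\cdot)-\alpha_n-\varphi_n(x)+\varphi_n(\sigma x).
\]
This shows that (\ref{admissible2}) still holds with $\widetilde\psi_n$ in place of $\psi_n$. Exchanging the roles of the variables, we can next put $\widetilde\varphi_n$ in place of $\varphi_n$. Subtract constants so that both functions have minimum zero. By Arzel\`a--Ascoli they converge uniformly along a common subsequence to $K$-Lipschitz functions, and (\ref{admissible2}) passes to the limit.
\end{proof}

\end{document}
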